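# Efficient Agnostic Learning of Mixture Weights under Total Variation Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to fit a mixture of $d$ known distributions to samples from an arbitrary distribution. Let $\mathrm{OPT}$ be the $L_1$ distance from the target to the closest mixture. The classical minimum distance estimate has error $3\,\mathrm{OPT}+O(\sqrt{d/n})$, but no polynomial-time implementation of it is known. Linear estimators are efficient, but multiply $\mathrm{OPT}$ by $\sqrt d$.

We give a polynomial-time algorithm that estimates the weights with approximation factor $O(d^{1/4})$ and additive error $\tilde O(\sqrt{d/n})$, for every family of components and every Euclidean loss. For the $L_1$ loss, a variant has factor $O(\kappa^{1/2}d^{1/4})$, where $\kappa\le\sqrt d$ is the Euclidean distortion of the span of the components. We prove that the exponent $1/4$ is optimal for efficient statistical query algorithms with additive error $\mathrm{poly}(d)/\sqrt n$, under both losses and already for constant $\kappa$. Finally, no statistical query algorithm with any polynomial budget has factor $d^{o(1)}$.

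## 1 Introduction

A learner is given distributions $q_1,\dots,q_d$ and samples from an unknown distribution $p$. It wants the mixture of the $q_i$ that best explains the data. The target is rarely an exact mixture, so the error should degrade in proportion to the misspecification. When misspecification is measured in total variation, the statistical problem is solved: the minimum distance estimate [23, 9] loses only a factor of three.

The computational problem is well understood if the benchmark is the best *single* component. This is hypothesis selection, where the optimal factors are now attainable in nearly linear time [1, 15]. Applying these algorithms to a net of all mixtures does not take polynomial time. To our knowledge, the following question has remained open:

*Can a polynomial-time algorithm compete with the best mixture up to a constant factor? If not, what factor can it achieve?*

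The best efficient guarantee that we know of is the folklore factor $O(\sqrt d)$ of a suitably normalized linear estimator. Our contributions are the following.

- We propose PROBE, a least squares estimator penalized by polynomially many bounded tests. It estimates the weights in any Euclidean norm with factor $O(d^{1/4})$, with no assumption on the components or the target (Theorem 4.1).
- We propose PROBE+, which learns its own Euclidean norm. It has factor $O(\kappa^{1/2}d^{1/4})$ in $L_1$. This is always $O(\sqrt d)$, and is smaller whenever $\kappa=o(\sqrt d)$ (Theorem 5.1).
- We show that no efficient statistical query (SQ) algorithm with a root-$n$ rate has factor $d^{1/4-\zeta}$, for any $\zeta>0$ (Theorem 6.1). On the hard instances, our algorithms can themselves be run as SQ algorithms.
- We answer the first question negatively in the SQ model: under every polynomial budget, the factor must grow as a power of $d$ (Theorem 6.3).

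These results determine the root-$n$ exponent for weight estimation, and for $L_1$ estimation when $\kappa=d^{o(1)}$. For $L_1$ estimation with unrestricted $\kappa$, they only place it in $[1/4,1/2]$.

**Notation.** The probability simplex in $\mathbb R^d$ is $\Delta$. For $A\succeq0$, we write $\langle u,v\rangle_A=u^\top Av$ and $\|v\|_A^2=\langle v,v\rangle_A$. Distributions are identified with their densities under a common measure, which we omit from integrals. Logarithms are natural, $\mathrm{sign}(0)=1$, and $\tilde O$ hides logarithmic factors.

## 2 Related Work

**Selection and aggregation.** The minimum distance estimate is due to Yatracos [23], and was developed by Devroye and Lugosi [9]. Optimal factors and fast algorithms for finite classes are given in [18, 4, 2, 1, 15]. Competing with the best mixture has been studied under $L_2$ loss [22], Kullback–Leibler loss [8, 6] and Hellinger loss [3]. These guarantees are not linear in $\mathrm{OPT}$. For example, a Hellinger oracle inequality gives $L_1$ error of order $\sqrt{\mathrm{OPT}}$.

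**Estimation from test functions.** Our pilot estimator uses the change of density of Lewis [17], computed by the iteration of Cohen and Peng [5]. Estimators built from finitely many designed tests include the polyhedral estimates of Juditsky and Nemirovski [14]. Zhang, Zhou and Gu [24] learn well-specified linear mixture transition models from artificial bounded tests, chosen for their vectors of expectations under the components. We also choose tests through these vectors. Hopkins and Tiegel [13] approximate the $2\to q$ norm within $d^{1/4-1/(2q)}$, and obtain the same exponent for robust estimation under moment assumptions.

**SQ lower bounds.** We use the model of Kearns [16] and Feldman et al. [12]. Moment matching gives lower bounds of order $\sqrt{\log(1/\mathrm{OPT})}$ on the factor for Gaussians [10] and binary product distributions [11]. Dagan and Feldman [7] use a related construction on the cube. Our instances belong to this line of work. They use signed averages of Riesz products, a device of Méla [19].

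| Result | Benchmark | Loss | Factor | Efficient |
|---|---|---|---|---|
| Selection [1] | best component | $L_1$ | $3$ | yes |
| Minimum distance [23, 9] | best mixture | both | $O(1)$ | not known |
| Linear estimator (folklore) | best mixture | both | $O(\sqrt d)$ | yes |
| PROBE (Thm. 4.1) | best mixture | Euclidean | $O(d^{1/4})$ | yes |
| PROBE+ (Thm. 5.1) | best mixture | $L_1$ | $O(\kappa^{1/2}d^{1/4})$ | yes |
| Lower bound (Thm. 6.1) | best mixture | both | $d^{1/4-o(1)}$ | SQ, root-$n$ rate |
| Lower bound (Thm. 6.3) | best mixture | both | $d^{\Omega(1)}$ | SQ, any polynomial rate |

*Table 1: Approximation factors under $L_1$ misspecification.*

## 3 Preliminaries

As in hypothesis selection [1], the learner can sample from each $q_i$ and evaluate its density at unit cost. We count real arithmetic operations. For $v\in\mathbb R^d$, let
$$q_v=\sum_iv_iq_i,\qquad \|v\|_q=\int|q_v|,\qquad \bar q=\frac1d\sum_iq_i .$$
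Let $\mathrm{OPT}=\min_{\theta\in\Delta}\|p-q_\theta\|_1$, and fix a minimizer $\theta^*$.

**Definition 3.1 (Density problem).** An algorithm is $(C,\epsilon)$-accurate if, for every $p$, with probability at least $2/3$ it outputs a distribution $\hat p$ with
$$\|p-\hat p\|_1\le C\cdot\mathrm{OPT}+\epsilon .$$

**Definition 3.2 (Weight problem).** Given $A_0\succeq0$, let $\omega$ be the least number such that $\|v\|_{A_0}\le\omega\|v\|_q$ whenever $\sum_iv_i=0$. An algorithm is $(C,\epsilon)$-accurate if, for every $p$, with probability at least $2/3$ it outputs $\hat\theta$ with
$$\|\hat\theta-\theta^*\|_{A_0}\le\omega\,(C\cdot\mathrm{OPT}+\epsilon).$$

We take $0<\omega<\infty$, since otherwise the problem is trivial or the weights are unidentifiable. The modulus $\omega$ is the natural unit, because two mixtures at a small distance $\eta$ can have weights $\omega\eta$ apart. The minimum distance estimate solves both problems with $C\le3$ and $\epsilon=O(\sqrt{d/n})$.

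**Definition 3.3 (Distortion).** The distortion $\kappa$ of the components is the least number for which some $A_*\succeq0$ satisfies $\|v\|_q\le\|v\|_{A_*}\le\kappa\|v\|_q$ for all $v\in\mathbb R^d$. By John's theorem, $\kappa\le\sqrt d$.

**Tests.** A test is a function $f$ with values in $[-1,1]$. Its moment vector is $\psi_f=(\int fq_i)_{i\le d}$, so that $\int fq_\theta=\langle\psi_f,\theta\rangle$. Let $\phi(x)=(q_i(x)/\bar q(x))_{i\le d}$, with $\phi(x)=0$ where $\bar q(x)=0$. Then $\|\phi(x)\|_1\le d$. The class
$$\mathcal H=\{x\mapsto\mathrm{sign}\langle a,\phi(x)\rangle: a\in\mathbb R^d\}$$
has VC dimension at most $d$.

**Statistical queries.** Given a function $f$ with values in $[0,1]$ and mean $\mu=\int fp$, the oracle $\mathrm{VSTAT}(n)$ returns any number within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu$. An SQ algorithm accesses $p$ only through this oracle, and must succeed for all valid answers. The parameter $n$ models the sample size, and the number of queries models the running time.

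## 4 Algorithm and Main Results

The algorithm receives $2n$ samples. It computes a linear pilot estimate from the first half. It then uses the second half to test the directions in which the pilot may be biased.

Fix a failure probability $\delta\in(0,1)$. With $c_0$ a sufficiently large absolute constant, set
$$\gamma=\frac1n,\qquad R=2\sqrt d,\qquad M=\lceil c_0d^3n^2(d+\log(1/\delta))\rceil .$$

### 4.1 Pilot estimator

Simulate $Y_1,\dots,Y_M\sim\bar q$. Put $a_k=\phi(Y_k)/M$ for $k\le M$, and $a_{M+i}=\gamma e_i$ for $i\le d$, where $e_i$ is the $i$th basis vector. Define
$$\hat\psi_f=\sum_{k\le M}f(Y_k)a_k,\qquad \hat N(v)=\sum_{k\le M}|\langle a_k,v\rangle|,\qquad N(v)=\hat N(v)+\gamma\|v\|_1 .$$
These are computable substitutes for $\psi_f$ and $\|v\|_q$.

Starting from $S=I$, iterate the map
$$S\mapsto F(S)=\sum_{k\le M+d}\frac{a_ka_k^\top}{\|a_k\|_{S^{-1}}}$$
until $S/2\preceq F(S)\preceq2S$. Then set
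$$\Sigma=2d\,F(S),\qquad z(x)=\frac{F(S)^{-1}\phi(x)}{\|\phi(x)\|_{S^{-1}}},\tag{1}$$
with $z(x)=0$ if $\phi(x)=0$. The mean of $z$ under $q_\theta$ is essentially $\theta$, and $\|z(x)\|_\Sigma\le R$. The sample mean of $z$ is therefore a linear estimator with factor $O(\sqrt d)$.

### 4.2 Probing the bias

The bias of the pilot is a signed combination of the vectors $z(x)$, with total weight $\mathrm{OPT}$. We do not know the combination, but we can list its possible ingredients. Excess mass sits at observed points, and missing mass sits at points that we can simulate. For each such point $x$, we build a test that measures $\langle z(x),\theta\rangle_A$.

Normalize the loss so that $\|v\|_A\le\|v\|_q$. If a candidate passes all these tests, its error $b$ satisfies $|\langle z(x),b\rangle_A|\lesssim R\cdot\mathrm{OPT}$ at every listed point. The inner product of $b$ with the bias is then $O(R\cdot\mathrm{OPT}^2)$. For a least squares solution, this inner product controls $\|b\|_A^2$. The factor thus drops from $R$ to $\sqrt R$.

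> **Algorithm 1 (PROBE).** Input: samples $X_1,\dots,X_{2n}$.
>
> 1. Construct $z$ by (1), and set $\bar z=\frac1n\sum_{i\le n}z(X_i)$.
> 2. Let the *probes* $x_1,\dots,x_{n+M}$ consist of $X_1,\dots,X_n$ and $M$ fresh draws from $\bar q$.
> 3. Choose $A\succeq0$ and $\tau>0$ such that
> $$\langle z(x_k),v\rangle_A\le\tau N(v)\quad\text{for all }k\text{ and all }v\in\mathbb R^d.\tag{2}$$
> 4. For each $k$, set $g_k=Az(x_k)/\tau$, $f_k=\mathrm{TEST}(g_k)$, and $t_k=\frac1n\sum_{i>n}f_k(X_i)$.
> 5. Let $D(\theta)=\max_k|\langle g_k,\theta\rangle-t_k|$. Output $\hat\theta\in\Delta$ that minimizes
> $$\|\theta-\bar z\|_A^2+\tau D(\theta)^2\tag{3}$$
> to within $\tau\gamma^2$.

For the weight problem, Step 3 takes $A=\Pi^\top A_0\Pi$, where $\Pi v=v-\frac1d(\sum_iv_i)\mathbf 1$. It takes $\tau$ to be the least number that is at least $\mathrm{tr}(A)/d$ and satisfies (2). The algorithm needs neither $\omega$ nor $\mathrm{OPT}$.

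### 4.3 Implementation details

By linear programming duality, $\langle g,v\rangle\le N(v)$ holds for all $v$ exactly when $g=\sum_{k\le M+d}\lambda_ka_k$ with all $|\lambda_k|\le1$. So the value of $\tau$ above is found by linear programming.

The routine $\mathrm{TEST}(g)$ finds such coefficients and sets $g'=\sum_{k\le M}\lambda_ka_k$. Starting from $r_0=0$, it computes
$$h_t=\mathrm{sign}\langle r_{t-1},\phi(\cdot)\rangle,\qquad r_t=r_{t-1}+g'-\hat\psi_{h_t},\qquad t=1,\dots,(2dn)^2 .$$
It returns the average of the functions $h_t$.

Step 5 is a convex quadratic program of polynomial size. By Lemma A.2, the iteration in Section 4.1 stops after $O(\log\log(3dn))$ steps. The total running time is $\mathrm{poly}(d,n,\log(1/\delta))$.

### 4.4 Approximation guarantee

**Theorem 4.1 (Guarantee for PROBE).** For all components, every $A_0$ and every $p$, with probability at least $1-\delta$,
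$$\|\hat\theta-\theta^*\|_{A_0}\le\omega\left(6d^{1/4}\,\mathrm{OPT}+O\Big(\sqrt{\tfrac{d\log(2dn/\delta)}{n}}\Big)\right).$$

**Remark 4.2.** The better factor costs only a logarithm in the additive term, compared with the minimum distance estimate. The bound does not depend on the domain or on the tails of the components.

## 5 Improved Algorithm with a Learned Norm

For the density problem, one could run PROBE with the matrix $A_*$ of Definition 3.3. This would require knowing $A_*$, and would give factor $O(\kappa d^{1/4})$. Optimizing over $A$ improves on both points.

### 5.1 Choosing the norm

**Algorithm 2 (PROBE+)** is Algorithm 1 with Step 3 carried out by the following semidefinite program. Its variables are $A$, $\tau\ge1$, and a probability vector $w\in\mathbb R^M$:
$$\text{minimize }\tau\quad\text{subject to (2) and}\quad \frac15\sum_{k\le M}\frac{a_ka_k^\top}{w_k}\preceq A\preceq\Sigma.\tag{4}$$
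Any feasible point with $\tau$ within $1$ of the optimum suffices. The lower bound on $A$ certifies that the learned norm controls the $L_1$ error. In the other direction, (2) is imposed only along the probes, so the program never has to certify the distortion itself.

### 5.2 Approximation guarantee

**Theorem 5.1 (Guarantee for PROBE+).** PROBE+ runs in time $\mathrm{poly}(d,n,\log(1/\delta))$. For all components and every $p$, with probability at least $1-\delta$,
$$\|p-q_{\hat\theta}\|_1\le 11\,\kappa^{1/2}d^{1/4}\,\mathrm{OPT}+O\Big(\sqrt{\tfrac{d\log(2dn/\delta)}{n}}\Big).$$

Both algorithms use individual samples as probes. For targets of the kind that appear in our lower bounds, the simulated probes are enough.

**Corollary 5.2.** Suppose $p\le2\bar q$. Then the factors in Theorems 4.1 and 5.1 are achieved, with additive error $\epsilon\in(0,1)$, by polynomial-time SQ algorithms that make $\mathrm{poly}(d/\epsilon)$ queries to $\mathrm{VSTAT}(O(d^2/\epsilon^2))$.

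## 6 Lower Bound on the Approximation Factor

Fix integers $j\ge1$ and $L\ge6$, and let $m=jL$. The domain is $\{\pm1\}^m$, and densities are relative to the uniform distribution. Write $x^T=\prod_{i\in T}x_i$. The family $\mathcal Q_{j,L}$ consists of the $d=2\binom mj$ densities
$$1+x^T\quad\text{and}\quad1-x^T,\qquad |T|=j .$$
Each is uniform on the solutions of one parity constraint, and $\bar q=1$.

For the weight problem, we use the norm $\|v\|_{A_0}=\|q_v\|_{L_2}$. A polynomial $g$ of degree at most $j$ on the cube satisfies $\|g\|_{L_2}\le e^j\|g\|_{L_1}$ [20, Theorem 9.22]. Hence $\kappa\le e^j$ and $\omega\le e^j$.

Both theorems below apply to both problems. They hold even under the promise $p\le2\bar q$.

**Theorem 6.1 (Root-$n$ rate).** For every integer $K\ge1$ and every $\zeta\in(0,1/4)$, there is an $L_0$ with the following property. For all $L\ge L_0$ and $j\ge1$, there is an $\epsilon>0$ such that no SQ algorithm making at most $(d/\epsilon)^K$ queries to $\mathrm{VSTAT}(d^K/\epsilon^2)$ is $(d^{1/4-\zeta},\epsilon)$-accurate for $\mathcal Q_{j,L}$.

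**Remark 6.2.** The proof takes $\log(1/\epsilon)=O(KjL^{1/2-\zeta}+\log d)$. Two regimes are of interest.

- With $j=1$ and $L\to\infty$, the components are half-cubes and $\kappa\le e$. The exponents in Theorem 6.1 and Corollary 5.2 then match.
- With $L\ge e^{1/\zeta}$ fixed and $j\to\infty$, we have $\kappa\le d^\zeta$ and $1/\epsilon=\mathrm{poly}(d)$. So the barrier is already present at polynomial sample sizes.

Giving up the root-$n$ rate does not restore a constant factor.

**Theorem 6.3 (Any polynomial budget).** For every integer $K\ge1$, there are $L$ and $c>0$ with the following property. For all $j\ge1$, there is an $\epsilon\ge d^{-O(K)}$ such that no SQ algorithm making at most $(d/\epsilon)^K$ queries to $\mathrm{VSTAT}((d/\epsilon)^K)$ is $(d^c,\epsilon)$-accurate for $\mathcal Q_{j,L}$.

## 7 Conclusion

Competing with the best of $d$ distributions in total variation is computationally easy, but competing with their best mixture costs a polynomial factor in the SQ model. At the root-$n$ rate, the exponent is $1/4$ for Euclidean losses, and for the $L_1$ loss on families of small distortion. Three questions remain: the $L_1$ exponent at large distortion, the exact exponent at slower rates, and hardness beyond the SQ model.

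## A Proofs of Upper Bounds

We state four lemmas, derive the theorems from them, and prove the lemmas in Appendix B. Throughout, let
$$s=\sqrt{\frac{2\log(10(n+M)/\delta)}n}.$$
Then $\gamma\le1/\sqrt n\le s=O(\sqrt{\log(2dn/\delta)/n})$.

**Lemma A.1 (Simulation).** With probability at least $1-2\delta/5$, both of the following hold.

(i) Every $f$ in the convex hull of $\mathcal H$ satisfies $\|\hat\psi_f-\psi_f\|_\infty\le\gamma/\sqrt d$. Consequently, for all $v$,
$$\big|\hat N(v)-\|v\|_q\big|\le\gamma\|v\|_2\qquad\text{and}\qquad\|v\|_q\le N(v).$$

(ii) Every set of the form $\{x:|\langle y,z(x)\rangle|>t\}$ that contains no simulated probe has $\bar q$-mass at most $\gamma/d$.

**Lemma A.2 (Pilot).** The iteration in Section 4.1 stops after $O(\log\log(3dn))$ steps. For all $v$ and $x$,
$$N(v)\le\|v\|_\Sigma\le R\,N(v),\qquad\|z(x)\|_\Sigma\le R .$$
On the event of Lemma A.1, $\|\int zq_\theta-\theta\|_\Sigma\le2\gamma R$ for all $\theta\in\Delta$.

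**Lemma A.3 (Tests).** Suppose $\langle g,v\rangle\le N(v)$ for all $v$. On the event of Lemma A.1, the test $f=\mathrm{TEST}(g)$ satisfies $\|\psi_f-g\|_\infty\le3\gamma$.

**Lemma A.4 (Main inequality).** Suppose that Step 3 does not use $X_{n+1},\dots,X_{2n}$, and that it returns $A\preceq\Sigma$ on the event of Lemma A.1. With probability at least $1-\delta$, that event holds and
$$\|\hat\theta-\theta^*\|_A\le2\sqrt\tau\,\mathrm{OPT}+(6\sqrt\tau+10R)s .$$

### A.1 Proof of Theorem 4.1

Multiplying $A_0$ by a positive constant multiplies $A$, $\tau$ and (3) by that constant, and leaves the $g_k$ unchanged. So we may assume $\omega=1/2$.

Since $|\sum_iv_i|=|\int q_v|\le\|v\|_q$, we have $\|\Pi v\|_q\le2\|v\|_q$. On the event of Lemma A.1,
$$\|v\|_A=\|\Pi v\|_{A_0}\le\|v\|_q\le N(v)\le\|v\|_\Sigma .$$
Thus $A\preceq\Sigma$ and $\mathrm{tr}(A)/d\le1$. Also,
$$\langle z(x),v\rangle_A\le\|z(x)\|_\Sigma\|v\|_A\le R\,N(v),$$
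so $\tau\le R$. The norms $\|\cdot\|_A$ and $\|\cdot\|_{A_0}$ agree on $\hat\theta-\theta^*$. Lemma A.4 now gives
$$\|\hat\theta-\theta^*\|_{A_0}\le2\sqrt2\,d^{1/4}\,\mathrm{OPT}+16Rs .$$
Since $2\sqrt2\le6\omega$, the theorem follows. ∎

### A.2 Proof of Theorem 5.1

We use the little Grothendieck theorem [21, Section 5] in the following form. If $A\succ0$ and $\sum_k|\langle a_k,v\rangle|\le c\|v\|_A$ for all $v$, then some probability vector $w$ satisfies $\sum_ka_ka_k^\top/w_k\preceq\frac\pi2c^2A$.

*The value of (4).* Work on the event of Lemma A.1, and let $A_1=A_*+\gamma^2I$. Then
$$\hat N(v)\le\|v\|_{A_*}+\gamma\|v\|_2\le\sqrt2\|v\|_{A_1},\qquad \|v\|_{A_1}\le\kappa\|v\|_q+\gamma\|v\|_1\le2\kappa N(v).$$
Take $A=(A_1^{-1}+\Sigma^{-1})^{-1}$, for which
$$\|v\|_A^2=\min_{v'+v''=v}\big(\|v'\|_{A_1}^2+\|v''\|_\Sigma^2\big).$$
In particular, $A\preceq A_1$ and $A\preceq\Sigma$. The minimizing decomposition gives
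$$\hat N(v)\le\sqrt2\|v'\|_{A_1}+\|v''\|_\Sigma\le\sqrt3\|v\|_A .$$
Since $3\pi/2<5$, the required vector $w$ exists. Moreover,
$$\langle z(x),v\rangle_A\le\|z(x)\|_\Sigma\|v\|_{A_1}\le2\kappa R\,N(v).$$
So the optimum is at most $4\kappa\sqrt d$, and the algorithm finds $\tau\le5\kappa\sqrt d\le5d$.

*The error.* Now let $(A,\tau,w)$ be the computed solution, and let $b=\hat\theta-\theta^*$. By Cauchy–Schwarz,
$$\hat N(b)^2\le\sum_{k\le M}\frac{\langle a_k,b\rangle^2}{w_k}\le5\|b\|_A^2 .$$
Lemmas A.1 and A.4 then give
$$\|p-q_{\hat\theta}\|_1\le\mathrm{OPT}+\sqrt5\|b\|_A+2\gamma\le(1+10\kappa^{1/2}d^{1/4})\,\mathrm{OPT}+O(\sqrt d\,s).$$

*The running time.* Constraint (2) has the linear description in Section 4.3. The lower bound on $A$ is a linear matrix inequality, by the Schur complement. By Lemma A.2, the eigenvalues of $\Sigma$ lie between $\gamma^2$ and $\mathrm{poly}(d)$.

Take $A=\Sigma/2$ and $\tau=R^2$. Let $w$ be the average of the uniform vector and the probability vector proportional to $(\|a_k\|_{S^{-1}})_{k\le M}$. The bound $\sum_k\|a_k\|_{S^{-1}}\le2d$ from Appendix B.2 gives $\sum_{k\le M}a_ka_k^\top/w_k\preceq2\Sigma=4A$. This point is therefore feasible with inverse-polynomial slack, and the ellipsoid method solves (4) to the required accuracy in polynomial time. ∎

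### A.3 Proof of Corollary 5.2

Take $\delta=1/3$, and keep only the simulated probes. The oracle $\mathrm{VSTAT}(n)$ gives the mean of any test to within $2/\sqrt n$. Use it to obtain each $t_k$. Obtain $\bar z$ by querying the $d$ coordinates of $\Sigma^{1/2}z/R$, so that $\|\bar z-\int zp\|_\Sigma\le2R\sqrt{d/n}$.

We follow the proof of Lemma A.4 in Appendix B.4, with the same $b$ and $H$. The set $\{x:|\langle z(x),b\rangle_A|>H\}$ has $\bar q$-mass at most $\gamma/d$. Its $(p+q_{\theta^*})$-mass is therefore at most $3\gamma$. Write
$$\bar z-\theta^*=\Big(\bar z-\int zp\Big)+\int z(p-q_{\theta^*})+\Big(\int zq_{\theta^*}-\theta^*\Big).$$
This gives, in place of (6),
$$\langle\bar z-\theta^*,b\rangle_A\le\mathrm{OPT}\cdot H+R\big(2\sqrt{d/n}+5\gamma\big)\|b\|_A .$$
Inequality (5) holds with $s$ replaced by $2/\sqrt n$. Since $\tau\le5d$, the last step of that proof yields
$$\|b\|_A\le2\sqrt\tau\,\mathrm{OPT}+O(d/\sqrt n).$$
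Take $n=O(d^2/\epsilon^2)$, and conclude as in Appendices A.1 and A.2. The number of queries is $d+M$. ∎

## B Missing Proofs in Appendix A

### B.1 Proof of Lemma A.1

For each $i$, we have $(\psi_h)_i=\mathbb E_{\bar q}[h\phi_i]$ and $0\le\phi_i\le d$. By contraction and the VC bound, the class $\{h\phi_i:h\in\mathcal H\}$ has Rademacher complexity $O(d\sqrt{d/M})$. Symmetrization, McDiarmid's inequality and a union bound over $i$ give
$$\sup_{h\in\mathcal H}\|\hat\psi_h-\psi_h\|_\infty=O\Big(d\sqrt{(d+\log(1/\delta))/M}\Big)\le\gamma/\sqrt d$$
with probability at least $1-\delta/5$. The bound passes to the convex hull.

For $h=\mathrm{sign}\langle v,\phi\rangle$, we have $\langle\psi_h,v\rangle=\|v\|_q$ and $\langle\hat\psi_h,v\rangle=\hat N(v)$. The rest of (i) follows from $\|v\|_1/\sqrt d\le\|v\|_2\le\|v\|_1$.

For (ii), condition on $z$. The sets in question are preimages of unions of two halfspaces, so they have VC dimension $O(d)$. The simulated probes are independent of $z$. Uniform convergence gives (ii) with probability at least $1-\delta/5$. ∎

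### B.2 Proof of Lemma A.2

The map $F$ preserves the semidefinite order, and $F(cS)=\sqrt c\,F(S)$. Hence, if $S/c\preceq F(S)\preceq cS$, the next iterate satisfies the same relation with $\sqrt c$ in place of $c$. Initially $\gamma I\preceq F(I)\preceq2dI$. This proves the bound on the number of steps.

Write $F=F(S)$ for the final $S$. We have $\sum_k\|a_k\|_{S^{-1}}=\mathrm{tr}(S^{-1}F)\le2d$. By Cauchy–Schwarz, $N(v)^2\le2d\|v\|_F^2=\|v\|_\Sigma^2$. In the other direction,
$$\|v\|_F^2\le\|v\|_SN(v)\le\sqrt2\|v\|_FN(v),$$
so $\|v\|_\Sigma\le R\,N(v)$.

For $a\ne0$, let $e(a)=S^{-1/2}a/\|a\|_{S^{-1}}$, which is a unit vector. Let $B=F^{-1}S^{1/2}$. Since $F^{-1}\preceq2S^{-1}$, we have $\|By\|_\Sigma\le R\|y\|_2$. As $z=Be(\phi)$, this gives $\|z\|_\Sigma\le R$.

By the definition of $F$, we have $\theta=B\sum_{k\le M+d}e(a_k)\langle a_k,\theta\rangle$. The last $d$ terms of this sum have total norm at most $\gamma$. For a standard Gaussian vector $G$ and a unit vector $y$,
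$$y=\sqrt{\pi/2}\;\mathbb E[G\,\mathrm{sign}\langle G,y\rangle].$$
With $h_G=\mathrm{sign}\langle S^{-1/2}G,\phi\rangle\in\mathcal H$, it follows that
$$\int e(\phi)q_\theta-\sum_{k\le M}e(a_k)\langle a_k,\theta\rangle=\sqrt{\pi/2}\;\mathbb E\big[G\,\langle\psi_{h_G}-\hat\psi_{h_G},\theta\rangle\big].$$
The inner product of the right side with any unit vector $y$ is at most $\sqrt{\pi/2}\,\gamma\,\mathbb E|\langle G,y\rangle|=\gamma$. Applying $B$ gives the bias bound $2\gamma R$. ∎

### B.3 Proof of Lemma A.3

We have $\langle r_{t-1},g'\rangle\le\hat N(r_{t-1})=\langle r_{t-1},\hat\psi_{h_t}\rangle$. Both $g'$ and $\hat\psi_{h_t}$ have Euclidean norm at most $d$. Hence $\|r_t\|_2^2\le\|r_{t-1}\|_2^2+4d^2$. At the final step $t=(2dn)^2$,
$$\|g'-\hat\psi_f\|_2=\|r_t\|_2/t\le\gamma .$$
It remains to add $\|g-g'\|_\infty\le\gamma$ and $\|\hat\psi_f-\psi_f\|_\infty\le\gamma$. ∎

### B.4 Proof of Lemma A.4

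Write $\eta=\mathrm{OPT}$, $q^*=q_{\theta^*}$ and $b=\hat\theta-\theta^*$. For the analysis, mark each $X_i$ with $i\le n$ as *clean*, independently, with probability $\min\{1,q^*(X_i)/p(X_i)\}$. Each sample fails to be clean with probability $\eta/2$. Let $Z=\frac1n\sum_{i\text{ clean}}z(X_i)$. Conditionally on $z$,
$$\mathbb EZ=\int z\min\{p,q^*\}=\int zq^*-\int z\,(q^*-p)_+ .$$

Each of the following fails with probability at most $\delta/5$.

- At most $(\eta/2+s)n$ of the first $n$ samples are not clean. This is Hoeffding's inequality.
- $\|Z-\mathbb EZ\|_\Sigma\le2Rs$. This is McDiarmid's inequality, since the norm has mean at most $R/\sqrt n$ and bounded differences $2R/n$.
- $|t_k-\int f_kp|\le s$ for all $k$. This is Hoeffding's inequality with a union bound, since the tests do not depend on the second half of the sample.

Assume these three events and the event of Lemma A.1.

*Step 1: the tests.* Let $H=\max_k|\langle z(x_k),b\rangle_A|=\tau\max_k|\langle g_k,b\rangle|$. Lemma A.3 and the bound $|\int f_k(p-q^*)|\le\eta$ give the first inequality below. The triangle inequality gives the second:
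$$D(\theta^*)\le\eta+4s,\qquad H\le\tau\big(D(\hat\theta)+D(\theta^*)\big).\tag{5}$$

*Step 2: the pilot.* Decompose
$$\bar z-\theta^*=(Z-\mathbb EZ)+\Big(\int zq^*-\theta^*\Big)+\frac1n\sum_{i\text{ not clean}}z(X_i)-\int z\,(q^*-p)_+ ,$$
and take the $A$-inner product with $b$.

Since $A\preceq\Sigma$, the first two terms contribute at most $(2Rs+2\gamma R)\|b\|_A$. Every $X_i$ with $i\le n$ is a probe, so the third term contributes at most $(\eta/2+s)H$.

For the fourth term, the set $\{x:|\langle z(x),b\rangle_A|>H\}$ contains no probe. By Lemma A.1(ii) and $q^*\le d\bar q$, its $q^*$-mass is at most $\gamma$. So this term contributes at most $\eta H/2+\gamma R\|b\|_A$. Altogether,
$$\langle\bar z-\theta^*,b\rangle_A\le(\eta+s)H+5Rs\|b\|_A .\tag{6}$$

*Step 3: optimality.* Comparing (3) at $\hat\theta$ and at $\theta^*$ gives
$$\|b\|_A^2\le2\langle\bar z-\theta^*,b\rangle_A+\tau\big(D(\theta^*)^2-D(\hat\theta)^2+\gamma^2\big).$$
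Insert (6) and (5), and use $2(\eta+s)D(\hat\theta)-D(\hat\theta)^2\le(\eta+s)^2$. This yields
$$\|b\|_A^2\le10Rs\|b\|_A+\tau\big(\eta+s+D(\theta^*)\big)^2+\tau\gamma^2\le10Rs\|b\|_A+\tau(2\eta+6s)^2 .$$
Therefore $\|b\|_A\le10Rs+\sqrt\tau(2\eta+6s)$. ∎

## C Proof of Lower Bounds

In this appendix and the next, expectations, inner products and norms of functions refer to the uniform distribution on the cube. Let $J=\binom mj$. Then
$$L^j\le J\le(eL)^j,\qquad d=2J\le L^{2j}.$$

### C.1 The hard targets

The construction has three parameters: $\rho\in(0,1]$ and integers $\lambda\ge1$ and $k\ge2$. Set
$$\ell=\lambda j,\qquad\Lambda=(e\lambda/\rho)^j,\qquad\epsilon=\frac{e^{-k\rho^2m}}{16d},\qquad\alpha=\frac\epsilon\Lambda .$$

**Lemma C.1.** There is a signed measure $\sigma$ on $[-\rho,\rho]$ with total variation norm at most $\Lambda$ whose moments $c_i=\int t^i\,d\sigma(t)$ satisfy $c_i=\mathbb 1\{i=j\}$ for $0\le i\le\ell$.

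For a hidden vector $u\in\{\pm1\}^m$, define
$$V_u(x)=\sum_{|T|=j}u^Tx^T,\qquad U_u(x)=\int\prod_{i=1}^m(1+tu_ix_i)\,d\sigma(t),$$
where $u^T=\prod_{i\in T}u_i$. Expanding the product gives
$$W_u:=U_u-V_u=\sum_{|T|>\ell}c_{|T|}\,u^Tx^T,\qquad|c_i|\le\Lambda\rho^i .\tag{7}$$
So $U_u$ has the same low-degree part as $V_u$, although its $L_1$ norm is at most $\Lambda$.

Since $\alpha J\le1/32$, the density $1+\alpha V_u$ is a mixture of the components: give $1\pm x^T$ the weight $(1\pm\alpha Ju^T)/(2J)$. Let $\tilde U_u$ be $\alpha U_u$ clipped to $[-1/4,1/4]$. The target is
$$p_u=1+\alpha V_u-\tilde U_u+\mathbb E\tilde U_u .$$
It has mean one and takes values in $[0,2]$.

**Lemma C.2.** We have $\|p_u-(1+\alpha V_u)\|_1\le2\epsilon$ and $\|p_u-(1-\alpha W_u)\|_1\le\epsilon^{k/2}$.

**Lemma C.3.** Suppose $r\ge2$, $r\rho^2\le1$ and $2n\epsilon^{k/2}\le1$. Fix a query $f$, and draw $u$ uniformly. Then $\mathbb Ef$ is a valid $\mathrm{VSTAT}(n)$ answer for $p_u$, except with probability at most
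$$\pi_0=\big(8n\epsilon^2(r\rho^2)^\ell\big)^{r/2}.$$

**Lemma C.4.** Let $\Gamma=\big(\rho\sqrt L/(e^2\lambda)\big)^j$, and suppose $1\le C\le\Gamma/15$. In either problem, a fixed output meets the $(C,\epsilon)$ guarantee for at most a $2/\sqrt J$ fraction of the vectors $u$.

These lemmas combine as follows. Consider an algorithm that makes at most $Q$ queries, and let the oracle answer $\mathbb Ef$ whenever that answer is valid. Fix the algorithm's random bits. The run in which every answer is $\mathbb Ef$ does not depend on $u$. By Lemma C.3, the actual run coincides with it except with probability $Q\pi_0$. By Lemma C.4, the success probability, averaged over $u$, is at most
$$Q\pi_0+2/\sqrt J .$$
For $L\ge400$, the second term is at most $0.1$. It therefore suffices to meet the hypotheses of the lemmas with $Q\pi_0\le0.1$.

### C.2 Proof of Theorem 6.1

Here $n=d^K/\epsilon^2$ and $Q=(d/\epsilon)^K$. Choose
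$$\rho=L^{-1/4-\zeta/2},\qquad r=L^{1/2+\zeta/2},\qquad\lambda=\lceil(4K+2)/\zeta\rceil,\qquad k=2K+4 .$$
Then $2n\epsilon^{k/2}=2(d\epsilon)^K\le1$ and $r\rho^2=L^{-\zeta/2}$. Also,
$$8n\epsilon^2(r\rho^2)^\ell\le8L^{2Kj}L^{-(2K+1)j}\le e^{-j},$$
so $\pi_0\le e^{-jr/2}$.

For $L$ large in terms of $K$ and $\zeta$, and for every $j$,
$$\log Q\le K\big(3+4j\log L+kjL^{1/2-\zeta}\big)\le jr/4 .$$
Hence $Q\pi_0\le e^{-r/4}\le0.1$.

Finally, $\Gamma=\big(L^{1/4-\zeta/2}/(e^2\lambda)\big)^j$, while $d^{1/4-\zeta}\le(2L^{1/4-\zeta})^j$. So $d^{1/4-\zeta}\le\Gamma/15$ once $L^{\zeta/2}\ge30e^2\lambda$. ∎

### C.3 Proof of Theorem 6.3

Here $n=Q=(d/\epsilon)^K$. Choose
$$k=4K,\qquad\lambda=4K(k+5),\qquad r=2,\qquad\rho^2=\frac{\log L}L ,$$
where $L$ is a fixed integer with $\sqrt{\log L}\ge30e^2\lambda$. Then $\epsilon=L^{-kj}/(16d)\ge d^{-O(K)}$.

Since $d\le1/(16\epsilon)$, we have $2n\epsilon^{k/2}\le1$. Moreover, $d/\epsilon\le L^{(k+5)j}$ and $r\rho^2\le L^{-1/2}$. Therefore
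$$Q\pi_0\le8\epsilon^2L^{2K(k+5)j}L^{-\lambda j/2}=8\epsilon^2\le0.1 .$$
Finally, $\Gamma\ge30^j$. So $\Gamma/15\ge2^j\ge d^c$ for $c=\log2/(2\log L)$. ∎

## D Missing Proofs in Appendix C

### D.1 Proof of Lemma C.1

Let $P$ be a polynomial of degree at most $\ell$ with $|P|\le1$ on $[-1,1]$. The function $w^\ell P((w+1/w)/2)$ is a polynomial in $w$. It is bounded by $1$ on the unit circle, and hence on the unit disc.

Every complex $t$ can be written as $(w+1/w)/2$ with $|w|=e^{-y}\le1$, and then $|t|\ge\sinh y\ge y$. Thus $|P(t)|\le e^{\ell y}\le e^{\ell|t|}$. Cauchy's estimate on the circle $|t|=j/\ell$ bounds the coefficient of $t^j$ by $(e\ell/j)^j=(e\lambda)^j$.

After rescaling, this coefficient is a linear functional of norm at most $\Lambda$ on the polynomials of degree at most $\ell$ in $C[-\rho,\rho]$. The Hahn–Banach and Riesz representation theorems give $\sigma$. ∎

### D.2 Proof of Lemma C.2

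Each product $\prod_i(1+tu_ix_i)$ is a probability density. So $\|\tilde U_u\|_1\le\alpha\Lambda=\epsilon$, which proves the first bound.

The $k$th moment of such a product is at most $\cosh(kt)^m\le e^{k^2\rho^2m/2}$. By Minkowski's inequality, $\|\alpha U_u\|_k\le\epsilon e^{k\rho^2m/2}$. Since $\mathbb EU_u=c_0=0$,
$$\|p_u-(1-\alpha W_u)\|_1\le2\|\alpha U_u-\tilde U_u\|_1\le2\cdot4^{k-1}\,\mathbb E|\alpha U_u|^k\le\big(4\epsilon e^{k\rho^2m/2}\big)^k .$$
By the choice of $\epsilon$, we have $4\epsilon e^{k\rho^2m/2}=\sqrt{\epsilon/d}\le\sqrt\epsilon$. ∎

### D.3 Proof of Lemma C.3

Let $a=\mathbb Ef$, $\mu=\mathbb E[fp_u]$ and $\xi=|a-\mu|$. We may assume $0<a<1$, since otherwise $f$ is constant.

Suppose $a$ is not a valid answer. Then $\xi>1/n$ and $\mu(1-\mu)<n\xi^2$, so
$$a(1-a)\le\mu(1-\mu)+\xi<2n\xi^2 .$$
Lemma C.2 gives $\xi\le\alpha|\langle f,W_u\rangle|+1/(2n)$. Hence
$$\alpha|\langle f,W_u\rangle|>\xi/2>\sqrt{a(1-a)/(8n)} .\tag{8}$$

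The hypercontractive inequality [20, Chapter 9] states that, for $r\ge2$,
$$\Big(\mathbb E_u\Big|\sum_Tb_Tu^T\Big|^r\Big)^{2/r}\le\sum_T(r-1)^{|T|}b_T^2 .$$
Write $\hat f(T)=\mathbb E[f(x)x^T]$. By (7),
$$\big(\mathbb E_u|\alpha\langle f,W_u\rangle|^r\big)^{2/r}\le\epsilon^2\sum_{|T|>\ell}(r\rho^2)^{|T|}\hat f(T)^2\le\epsilon^2(r\rho^2)^\ell\,a(1-a).$$
The last step uses Parseval's identity and $\mathrm{Var}(f)\le a(1-a)$. Markov's inequality now bounds the probability of (8) by $\pi_0$. ∎

### D.4 Proof of Lemma C.4

By Lemma C.2, the target $p_u$ has $\mathrm{OPT}\le2\epsilon$.

In the density problem, an output that is accurate for $p_u$ lies within $(2C+3)\epsilon$ of $1+\alpha V_u$ in $L_1$. In the weight problem, $q_{\theta^*}$ lies within $4\epsilon$ of $1+\alpha V_u$ in $L_1$. An accurate output therefore has $q_{\hat\theta}$ within $e^j(2C+5)\epsilon$ of $1+\alpha V_u$ in $L_2$.

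Suppose that one output is accurate for both $u$ and $u'$. In either problem,
$$\alpha\|V_u-V_{u'}\|_2\le14\,Ce^j\epsilon<\Gamma e^j\epsilon=\alpha L^{j/2}\le\alpha\sqrt J .$$
Since $\|V_u\|_2^2=J$, this forces $\langle V_u,V_{u'}\rangle>J/2$.

For independent uniform $u$ and $u'$, we have $\mathbb E\langle V_u,V_{u'}\rangle^2=J$. So this event has probability at most $4/J$. The fraction of vectors for which the output is accurate is thus at most $2/\sqrt J$. ∎
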